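# Heavy Tails Without Injected Noise: When SGD Is Compressible and When It Cannot Be

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barsbey et al. (2021) showed that weights can be pruned at any fixed ratio if stochastic gradient descent (SGD) drives them to a *heavy-tailed mean-field limit*, where they are independent and have infinite variance. They left open whether SGD does so, and later work reached such a limit by injecting heavy-tailed noise. For least squares with $s$-sparse features, we determine, up to one boundary case, when unmodified SGD has this limit. The tail index $\alpha$ solves an explicit equation in the step-size/batch-size ratio. Keeping $j$ of the $d$ weights leaves a relative error of $j^{1/2-1/\alpha}d^{o(1)}$, with matching upper and lower bounds. Every $\alpha\in(1,2)$ occurs on a finite training set with binary labels. With Gaussian nonzero entries, however, the limit exists for suitable step sizes when $s=2$ and for none when $s\ge3$. We then prove a lower bound for general losses and for magnitude, node and singular value pruning. When multiplicative gradient noise is spread out and arrives in small increments, infinite-variance iterates are incompressible, whatever their tail index.

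## 1. Introduction

Simple pruning rules often work well on networks trained with large step sizes. Barsbey et al. (2021) explained this by combining two properties of SGD. Multiplicative gradient noise can produce a heavy-tailed stationary law (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021), and weights can become independent in large models (De Bortoli et al., 2020). When both happen, a few weights carry almost all of the norm. Barsbey et al. assumed this conjunction, and listed as open both its proof and the precise relation between tail index and compression.

The two properties have so far been proved in different settings. The heavy-tail theorems, refined by Damek and Mentemeier (2024), keep the dimension fixed. The limits of De Bortoli et al. have finite variance. Wan et al. (2024) obtain both properties for one-hidden-layer networks by adding independent $\alpha$-stable noise to each neuron. Lee et al. (2023) relax the independence assumption for weights drawn from a prior. The difficulty with plain SGD is that all weights see the same minibatch, so the noise that creates the tails also couples the weights.

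In this paper, we ask (i) *whether minibatch noise alone can produce the heavy-tailed mean-field limit, and how much compression results*, and (ii) *what prevents it from doing so in general*. We answer (i) for least squares, the model in which the heavy-tail phenomenon was analyzed in detail. To our knowledge, this is the first proof of the limit for unmodified SGD with interacting weights and light-tailed data. We answer (ii) with a lower bound that does not depend on the model.

Our starting point is that SGD with sparse features is a particle system of the type introduced by Kac (1956). Power laws in kinetic equations of this type are known (Matthes and Toscani, 2008; Bassetti et al., 2011), as is propagation of chaos for related systems (Cortez and Fontbona, 2016). Our tail analysis follows the implicit renewal method (Goldie, 1991; Jelenković and Olvera-Cravioto, 2012). The pruning exponent needs more than the limit law, since it depends on the largest weights at finite $d$. For this we prove a concentration inequality and a tail estimate that are uniform in $d$. The lower bound adapts the occupation-time argument behind Tanaka's formula.

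## 2. Preliminaries and Technical Background

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm. Constants $c,C>0$ never depend on $d$. We write $X_d=d^{a+o(1)}$ if $\log X_d/\log d\to a$ in probability.

**SGD.** With step size $\eta$ and batch size $b$,
$$w_{k+1}=w_k-\frac\eta b\sum_{i=1}^b\nabla\ell(w_k,z_{k+1,i}).$$
The samples are i.i.d. from a data law, which may be uniform on a training set. The mean loss is $\mathcal R$.

**Pruning.** The *magnitudes* of a layer are its absolute entries, its column norms or its singular values, according to the pruning scheme. Let $\sigma_j(w)$ be the norm of what is removed when the $j$ largest are kept. The relative compression error is $\sigma_j(w)/\|w\|$. Unless stated otherwise, we prune entries.

**The heavy-tailed mean-field limit.** We use the definition of Barsbey et al. for one layer with $d$ weights.

**Definition 1.** SGD has the *HML property with index $\alpha\in(0,2)$* if the following hold.

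- For all large $d$, the iterates converge in law to a stationary law that does not depend on the starting point.
- Under these laws, any fixed $n$ coordinates converge in law to $\mu^{\otimes n}$ as $d\to\infty$, where $\mu(\{0\})=0$ and $\mu([x,\infty))\sim cx^{-\alpha}$.

The property cannot hold for *every* layer of a classifier trained with softmax cross-entropy. That loss conserves the column sums of the output layer (Kunin et al., 2021). Under the usual initializations these sums have bounded variance, so they cannot converge to sums of independent variables with infinite variance.

## 3. The Heavy-Tailed Mean-Field Regime of Plain SGD

### 3.1 Sparse features

Fix $s\ge2$, $b\geq1$ and $\gamma=\eta/b$. A feature vector $x\in\mathbb R^d$ is obtained by placing the entries of a random vector $\xi\in\mathbb R^s$ at $s$ distinct, uniformly random coordinates. (For $s=1$ the weights would not interact.) The label is $y=\langle w^*,x\rangle+\zeta$ and the loss is $\frac12(y-\langle w,x\rangle)^2$. The error $v=w-w^*$ obeys
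$$v_k=M_kv_{k-1}+g_k,\qquad M_k=I-\gamma\sum_{i=1}^bx_{k,i}x_{k,i}^\top,\qquad g_k=\gamma\sum_{i=1}^b\zeta_{k,i}x_{k,i}.\tag{3.1}$$
Define
$$A_1=1-\gamma\xi_1^2,\quad A_i=-\gamma\xi_1\xi_i\ \ (2\le i\le s),\quad B=\gamma\zeta\xi_1,\quad m(p)=\mathbb E\sum_{i=1}^s|A_i|^p.$$

**H1.** The law of $\xi$ is invariant under permutations and sign changes of its coordinates, has all moments, and satisfies $\xi_1\ne0$ a.s. The noise $\zeta$ is independent of $x$ and symmetric, with variance in $(0,\infty)$. There is no $a>1$ such that all nonzero $|A_i|$ are a.s. integer powers of $a$.

The function $m$ is then strictly convex. The heavy-tailed regime is
$$m(2)>1\quad\text{and}\quad m(p)<1\ \text{ for some }p\in(0,2).\tag{3.2}$$
Under (3.2), let $\alpha$ be the largest root of $m=1$ in $(0,2)$. Convexity gives $m'(\alpha)>0$.

**Theorem 1.** *Assume H1 and (3.2). Then (3.1) has the HML property with index $\alpha$. The limit $\mu$ is symmetric and solves*
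$$V\overset{d}{=}\sum_{i=1}^sA_iV_i+B,\tag{3.3}$$
*where $V,V_1,\dots,V_s\sim\mu$ are independent of each other and of $(\xi,\zeta)$. The iterates $v_k$ have the same limit as $d\to\infty$ and $k/d\to\infty$, provided the coordinates of $v_0$ have uniformly bounded second moments.*

The index depends on $\eta$ and $b$ only through $\eta/b$, the ratio used in the experiments of Barsbey et al. It decreases strictly with this ratio while $\alpha>1$, because for $p>1$ the quantity $m(p)$ is strictly convex in $\gamma$ and equals $1$ at $\gamma=0$.

### 3.2 The exact compression error

**Theorem 2.** *Assume H1 and (3.2), and let $v$ have the stationary law. Fix $\kappa<1$ and $\beta\in[0,1]$. If $j=d^{\beta+o(1)}$ and $1\le j\le\kappa d$, then*
$$\frac{\sigma_j(v)}{\|v\|}=d^{-\beta(1/\alpha-1/2)+o(1)}.$$

Thus $d^\beta$ weights suffice for any $\beta>0$. At a fixed ratio the error is $d^{1/2-1/\alpha+o(1)}$, and no other approximation with as many nonzero entries does better. Both theorems apply to $w$ itself when $w^*=0$. A teacher with bounded i.i.d. entries convolves $\mu$ with their law and changes none of the exponents.

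### 3.3 A note on the necessity of the condition

**Theorem 3.** *Assume H1. If (3.1) has the HML property with index $a$, then $m(a)=1<m(2)$.*

So (3.2) is necessary, except possibly when the graph of $m$ touches the level $1$ without crossing it. Section 5 shows that the condition is a severe restriction.

## 4. A Lower Bound on the Compression Error

We now consider one layer of an arbitrary model. Write its update as
$$w_{k+1}=w_k+a_k+n_{k+1},\qquad \mathbb E_kn_{k+1}=0,$$
where $\mathbb E_k$ conditions on the first $k$ steps, $a_k=-\eta\nabla_w\mathcal R$, and $n_{k+1}$ is the minibatch noise. Fix $\omega>0$ and put $S_k=(\|w_k\|^2+\omega^2)^{1/2}$.

Fix one of the three pruning schemes, and let $\|w\|_{(4)}$ be the $\ell_4$ norm of the magnitudes. A *$j$-projection* sets at most $j$ chosen entries, or at most $j$ chosen columns, to zero. For singular value pruning it is a map $w\mapsto(I-P_1)w(I-P_2)$, where $P_1,P_2$ are orthogonal projections of rank at most $j$.

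**H2.** For some $j\ge1$, $\Lambda\ge1$ and $q,\delta>0$, almost surely for all $k$:

- (a) $\|a_k\|\le\Lambda qS_k$ and $\mathbb E_k\|n_{k+1}\|^2\le\Lambda qS_k^2$.
- (b) $\mathbb E_k\|Pn_{k+1}\|^2\ge qS_k^2$ for every $5j$-projection $P$.
- (c) $\mathbb E_k\big[\|n_{k+1}\|^4+j\|n_{k+1}\|_{(4)}^4\big]\le\delta^2qS_k^4$.

Here $q$ is the strength of the multiplicative noise. Condition (b) says that its variance is spread over more than $5j$ components. Condition (c), with $\delta$ small, says that single steps are small.

**Theorem 4.** *Assume H2. There is a universal $C$ such that, for every initialization, every $\varepsilon>0$ and every $T\geq1$,*
$$\frac1T\sum_{k<T}\mathbb P\big(\sigma_j(w_k)\le\varepsilon\|w_k\|\big)\le C(\varepsilon+\delta)\Big(\Lambda^2+\frac1{qT}\Big).$$

The bound on the drift in (a) asks that the noise can compete with the gradient. For smooth dissipative losses, convex or not, *heavy tails themselves imply this*.

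**Corollary 5.** *Let $w$ be the only trained layer. Suppose that, for some $L\ge1$ and $c_0\ge0$,*
$$\|\nabla\mathcal R(w)\|\le L(\|w\|^2+\omega^2)^{1/2},\qquad\langle\nabla\mathcal R(w),w\rangle\ge\|w\|^2/L-c_0,\qquad\eta\le L^{-3}.$$
*Assume H2 without the bound on $a_k$. Then every stationary law with infinite variance satisfies*
$$\mathbb P\big(\sigma_j(w)\le\varepsilon\|w\|\big)\le CL^4\Lambda^2(\varepsilon+\delta).$$

The next result verifies the assumptions for dense features.

**Corollary 6.** *Consider least squares with $b\le d$ and $x=\Sigma^{1/2}z$. Suppose the $z_i$ are independent and standardized, $\mathbb Ez_i^8\le K$, $K^{-1}I\preceq\Sigma\preceq KI$ and $\|w^*\|\le K$. Suppose $\zeta$ is independent of $x$ and standardized, with $\mathbb E\zeta^4\le K$. For $d\geq d_0(K)$, every stationary law with infinite variance satisfies*
$$\mathbb P\big(\sigma_{\lfloor d/10\rfloor}(w)\le\varepsilon\|w\|\big)\le C_K\big(\varepsilon+\eta\sqrt{d/b}\,\big).$$

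For standard Gaussian features, infinite variance begins at $\eta=2b/(d+b+1)$ (Gürbüzbalaban et al., 2021, Proposition 5). There the last term is $O(\sqrt{b/d})$. Heavy-tailed SGD is then incompressible even when the teacher $w^*$ has a single nonzero entry.

Condition (c) cannot be removed. In the model of Section 3, take $w^*=0$ and $\omega^2=d$. The drift is $O(\|v\|/d)$. A sample that meets a given coordinate also meets, with probability bounded below, any fixed set of $d/2$ coordinates. Sign symmetry then gives (a) and (b) with $q\asymp1/d$ and $j=\lfloor d/10\rfloor$. Yet the error tends to zero by Theorem 2. Compression arises there because one sample can change one weight by a constant factor.

## 5. Examples

**Finite training sets.** Neither the features nor the labels need to be unbounded.

**Proposition 7.** *For all $s\ge2$, $\eta,b$ and $a\in(1,2)$, there are finite training sets, with uniformly bounded $s$-sparse features and labels $\pm1$, on which SGD with replacement has the HML property with index $a$.*

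**Gaussian entries.** For the sparse version of the Gaussian model, the property disappears as soon as three features are active.

**Proposition 8.** *Let $\xi\sim\mathcal N(0,I_s)$, with $\zeta$ as in H1. If $s=2$, the HML property holds for all $\eta/b$ in some interval $(1/2,1/2+c)$. If $s\ge3$, it holds for no $\eta$ and $b$.*

## 6. Conclusion

Minibatch noise alone can produce the heavy-tailed mean-field limit, and the tail index then determines the whole pruning curve at polynomial scale. The theory of Barsbey et al. cannot, however, be extended to heavy-tailed SGD in general: spread-out noise with small increments rules out all three of their pruning schemes. Our positive results concern a linear layer with symmetric sparse features, and they leave the tangent case of Theorem 3 open. We have not verified H2 for the hidden layers of deep networks.

# Appendix

Section A proves the main results from four technical lemmas. Section B proves those lemmas.

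## A. Proofs of the Main Results

### A.1 Existing theoretical results

- **Tauberian theorem** (Bingham et al., 1987, Theorem 8.1.10). Let $V$ be symmetric and $a\in(0,2)$. Then $1-\mathbb E\cos tV\sim c\,t^a$ as $t\downarrow0$ for some $c>0$ if and only if $\mathbb P(V\ge x)\sim c'x^{-a}$ for some $c'>0$.
- **Key renewal theorem** (Feller, 1971, Chapter XI). Let $Y_i$ be i.i.d. and non-arithmetic with mean in $(0,\infty)$. If $\psi$ is continuous and decays exponentially at $\pm\infty$, then $\sum_{n\ge0}\mathbb E\psi(x-Y_1-\dots-Y_n)\to\int\psi/\mathbb EY_1$ as $x\to\infty$.
- **Martingale inequality** (von Bahr and Esseen, 1965). For martingale differences and $1\le r\le2$, $\mathbb E|\sum\Delta_n|^r\le2\sum\mathbb E|\Delta_n|^r$.
- **Chaos** (Sznitman, 1991). If exchangeable vectors have marginals converging to products of $\mu$, their empirical measures converge to $\mu$ in probability.

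We also use four elementary inequalities. For $0<p\le2$, we have $1-\cos x\le2|x|^p$ and $\sigma_j(v)\le j^{1/2-1/p}\|v\|_p$. For independent symmetric $X_i$, conditioning on the $|X_i|$ and applying Jensen's inequality gives
$$\mathbb E\Big|\sum X_i\Big|^p\le\sum\mathbb E|X_i|^p.\tag{A.1}$$
For $X_i\in[0,2]$, induction gives
$$0\le\sum_iX_i-\Big(1-\prod_i(1-X_i)\Big)\le\sum_{i<l}X_iX_l.\tag{A.2}$$

### A.2 Proof of Theorem 1

Call $p\in(0,2]$ *admissible* if $m(p)<1$. Under (3.2), all $p$ slightly below $\alpha$ are admissible. Let $\chi$ be the characteristic function of $\zeta$.

**Lemma 1.** *Assume H1 and let $p$ be admissible. For large $d$ there is $\lambda\le1-c/d$ such that, for $u$ independent of $M_k$,*
$$\mathbb E\|M_ku\|_p^p\le\lambda\,\mathbb E\|u\|_p^p,\qquad\max_i\mathbb E|(M_ku)_i|^p\le\lambda\max_i\mathbb E|u_i|^p.$$
*The chain converges from every starting point to one stationary law. This law is exchangeable and invariant under sign changes, and $\mathbb E|v_1|^p\le C$ under it.*

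**Lemma 2.** *Assume H1. Suppose exchangeable stationary laws of (3.1) have marginals converging, along a subsequence, to those of $(V_1,V_2,\dots)$. Put $\Phi(t)=\mathbb E\exp(\mathrm i\sum t_lV_l)$ for $t\in\mathbb R^n$. Then*
$$\Phi(t)=\mathbb E\big[e^{\mathrm it_JB}\,\Phi(t')\big],\tag{A.3}$$
*where $J$ is uniform on $\{1,\dots,n\}$, and $t'\in\mathbb R^{n+s-1}$ is obtained by replacing $t_J$ with $(t_JA_1,\dots,t_JA_s)$.*

*The fixed point.* Attach independent copies of $(\xi,\zeta)$ to the vertices $u$ of the $s$-ary tree. Let $L_u$ be the product of the coefficients $A_i$ along the path to $u$, and set $V=\sum_uL_uB_u$. Given all the $\xi$'s, the terms are independent and symmetric. By (A.1), the series converges for admissible $p$, with
$$\mathbb E|V|^p\le\sum_nm(p)^n\,\mathbb E|B|^p<\infty.$$
Its law $\mu$ is symmetric, nondegenerate and solves (3.3). Let $\phi$ be its characteristic function and $D=1-\phi$.

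*Independence.* By Lemma 1, the marginals of the stationary laws are tight. Any subsequential limit satisfies (A.3). By sign symmetry and (A.1), it also satisfies $|1-\Phi(t)|\le C\|t\|_p^p$.

Iterate (A.3) $N$ times. The resulting random argument $t^{(N)}$ obeys
$$\mathbb E\|t^{(N)}\|_p^p=\|t\|_p^p\prod_{l<N}\Big(1-\frac{1-m(p)}{n+l(s-1)}\Big)\longrightarrow0.$$
Hence $\Phi(t)$ is the limit of the expected product of the phase factors, which does not depend on $\Phi$. The function $\prod_l\phi(t_l)$ satisfies the same equation and the same bound. Therefore $\Phi(t)=\prod_l\phi(t_l)$.

Now run $v_k$ and a stationary chain with the same batches. By Lemma 1, each coordinate of their difference has $p$-th moment at most $Ce^{-ck/d}$. This gives the statement for $k/d\to\infty$.

*The tail.* Equation (3.3) reads $\phi(t)=\mathbb E[\chi(\gamma\xi_1t)\prod_i\phi(A_it)]$. Take an admissible $p>\alpha/2$, so that $D(t)\le C|t|^p$. By (A.2),
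$$G(t):=D(t)-\mathbb E\sum_iD(A_it)=O\big(t^{\min(2,2p)}\big)\qquad(t\downarrow0).\tag{A.4}$$
The function $G$ is also bounded and continuous.

Let $Y$ have law $\mathbb E\sum_i|A_i|^\alpha\mathbf 1\{\log|A_i|\in\cdot\}$. This is a non-arithmetic probability law with mean $m'(\alpha)>0$. Put $h(x)=e^{\alpha x}D(e^{-x})$ and $\psi(x)=e^{\alpha x}G(e^{-x})$. Then
$$h(x)=\psi(x)+\mathbb Eh(x-Y),$$
and $\psi$ decays exponentially at $\pm\infty$. After $n$ iterations, the remainder is at most $Ce^{(\alpha-p)x}m(p)^n\to0$. The key renewal theorem shows that $D(t)/t^\alpha$ has a finite limit as $t\downarrow0$.

To see that the limit is positive, we use two lemmas about the finite system. For stationary $v$, put
$$F_t(v)=\sum_{l=1}^d(1-\cos tv_l),\qquad D_d(t)=\mathbb EF_t(v)/d.$$
Fix $p<p_1<p_2<\alpha$, with $p$ as above, and let $r=p_2/p\in(1,2)$.

**Lemma 3.** *For large $d$ and all $t>0$, $\ \mathbb E|F_t(v)-dD_d(t)|^r\le Cd\,t^{p_2}$.*

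**Lemma 4.** *There is $t_1>0$ such that $D_d(t)\ge c\,t^\alpha-Cd^{1-r}t^{p_1}$ for large $d$ and $0<t\le t_1$.*

Letting $d\to\infty$ in Lemma 4 gives $D(t)\ge ct^\alpha$. The Tauberian theorem yields $\mu([x,\infty))\sim c'x^{-\alpha}$.

*No atoms.* Suppose $\mu$ has atoms, and let $E$ be the finite set of those with largest mass. For $x\in E$, condition in (3.3) on everything except $V_2$. Maximality forces
$$\Big(x-B-\sum_{i\ne2}A_iV_i\Big)\Big/A_2\in E\quad\text{a.s.}$$
This is impossible, since $V_1$ is unbounded and $\mathbb P(A_1\ne0)>0$. For the latter, note that $A_1=0$ a.s. would make $m$ constant. ∎

### A.3 Proof of Theorem 2

We show that
$$\sigma_j(v)=d^{\beta/2+(1-\beta)/\alpha+o(1)},\qquad\|v\|=d^{1/\alpha+o(1)}.$$
The upper bounds follow from $\mathbb E\|v\|_p^p\le Cd$, the inequalities $\|v\|\le\|v\|_p$ and $\sigma_j(v)\le j^{1/2-1/p}\|v\|_p$, and $p\uparrow\alpha$.

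For the lower bounds, first let $\beta<\beta'<1$, and define $t$ by $dt^\alpha=d^{\beta'}$. Then $d^{-1/\alpha}\le t\to0$. Keep $p$ fixed and take $p_1,p_2$ close to $\alpha$, so that $r$ is close to $\alpha/p>1$. We then have
$$d^{1-r}t^{p_1}=o(t^\alpha),\qquad(dt^{p_2})^{1/r}=o(d^{\beta'}).$$
Lemmas 3 and 4 give $F_t(v)\ge cd^{\beta'}$ with probability tending to one. On the other hand,
$$F_t(v)\le2j+t^2\sigma_j(v)^2/2.$$
Hence $\sigma_j(v)^2\ge cd^{\beta'+2(1-\beta')/\alpha}$, and we let $\beta'\downarrow\beta$. The same argument with $j=0$ and $\beta'\downarrow0$ bounds $\|v\|$.

For $\beta=1$, the empirical measure of $v$ converges to the atomless law $\mu$. So $\sigma_j(v)^2\ge\sigma_{\lfloor\kappa d\rfloor}(v)^2\ge cd$ with probability tending to one. ∎

### A.4 Proof of Theorem 3

The stationary law is unique, so it inherits exchangeability and sign symmetry from the dynamics. Lemma 2 with $n=1$ shows that $\mu$ solves (3.3).

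The Tauberian theorem gives $D(t)\sim ct^a$, and hence $D(t)\le C|t|^a$ for all $t$. As in (A.4), $G(t)=O(t^{\min(2,2a)})=o(t^a)$. Dividing by $t^a$ and using dominated convergence gives $m(a)=1$.

If $m(2)\le1$, strict convexity makes every $p\in(a,2)$ admissible. Lemma 1 and Fatou's lemma then give $\mu$ a finite $p$-th moment, which contradicts its tail. ∎

### A.5 Proof of Theorem 4

We may assume $\delta<1$. Conditions (b) and (c) give $q\le\delta^2<1$. By monotonicity in $\varepsilon$, it suffices to treat $\varepsilon\ge3\delta$.

Put $h=4\varepsilon$ and $\theta=1/(4\sqrt j)$. Let $\mathcal Z$ be the convex set of all $z$ with $\|z\|\le1$ and with all magnitudes at most $\theta$. Define
$$N(u)=\max_{z\in\mathcal Z}\Big(\langle z,u\rangle-\frac h2\|z\|^2\Big).$$
This function is convex and $1$-Lipschitz, and it takes values in $[0,1]$ on the unit ball. Write
$$u=u_k=w_k/S_k,\qquad e=n_{k+1}/S_k,\qquad\tilde e=e-\langle u,e\rangle u.$$

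*The loss at each step.* With $\Delta=(a_k+n_{k+1})/S_k$, we have
$$u_{k+1}=\frac{u+\Delta}{(1+2\langle u,\Delta\rangle+\|\Delta\|^2)^{1/2}},\qquad\big\|u_{k+1}-u-(\Delta-\langle u,\Delta\rangle u)\big\|\le C\|\Delta\|^2.$$
The inequality follows from Taylor's formula when $\|\Delta\|\le1/2$. Otherwise its left side is at most $2+\|\Delta\|\le10\|\Delta\|^2$. By (a),
$$\mathbb E_kN(u_{k+1})\ge\mathbb E_kN(u+\tilde e)-C\Lambda^2q.\tag{A.5}$$
Jensen's inequality gives $\mathbb E_kN(u+\tilde e)\ge N(u)$.

*The gain at a compressible point.* Suppose $\sigma_j(u)\le\varepsilon$. Let $z$ be $u/h$ with its magnitudes clipped at $\theta$. Then $\|z\|\le\theta\sqrt j+\varepsilon/h=1/2$. Since $z$ is the maximizer without the constraint $\|z\|\le1$, it attains $N(u)$.

At most $j+4j$ magnitudes of $u$ exceed $h\theta/2=\varepsilon/(2\sqrt j)$. Let $P$ be the $5j$-projection that removes them. Then $Pu=hPz$, and the magnitudes of $Pz$ are at most $\theta/2$.

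If $\|e\|>h/2$, set $y=0$. Otherwise let $hy$ be $Pe$ with its magnitudes above $h\theta/2$ deleted. Then $y=Py$, $\|y\|\le1/2$, and the magnitudes of $y$ are at most $\theta/2$. The parts $z-Pz$ and $Pz+y$ occupy disjoint entries, disjoint columns, or orthogonal row and column spaces. So $z+y\in\mathcal Z$. Also $\langle y,u-hz\rangle=0$. Testing $N(u+\tilde e)$ against $z+y$ gives
$$N(u+\tilde e)\ge N(u)+\langle z,\tilde e\rangle+\langle y,\tilde e\rangle-\frac h2\|y\|^2.$$

Now $\langle y,e\rangle=h\|y\|^2$ and $|\langle y,u\rangle|=h|\langle y,Pz\rangle|\le\|e\|/2$. Therefore
$$\langle y,\tilde e\rangle-\frac h2\|y\|^2\ge\frac h2\|y\|^2-\frac12\|e\|^2.$$
Projections do not increase $\|\cdot\|_{(4)}$, so the two truncations satisfy
$$h^2\|y\|^2\ge\|Pe\|^2-\frac{4j}{\varepsilon^2}\|e\|_{(4)}^4-\frac{\|e\|^4}{4\varepsilon^2}.$$
By (b) and (c), the conditional mean of the right side is at least $q(1-4\delta^2/\varepsilon^2)\ge q/2$. Since $\mathbb E_k\tilde e=0$, combining these bounds with (A.5) gives
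$$\mathbb E_kN(u_{k+1})-N(u_k)\ge\frac q{16\varepsilon}\mathbf 1\{\sigma_j(w_k)\le\varepsilon S_k\}-C\Lambda^2q.$$
Sum over $k<T$, and use $0\le N(u_k)\le1$ and $\|w_k\|\le S_k$. ∎

### A.6 Proofs of Corollaries 5 and 6

*Corollary 5.* Expanding the square and using $\eta\le L^{-3}$ gives
$$\mathbb E_k\|w_{k+1}\|^2\le(1-\eta/L+\Lambda q)\|w_k\|^2+C'$$
for a finite $C'$. Suppose $\Lambda q<\eta/L$. Iterating this bound for $\min(\|w_k\|^2,R)$, and letting $k\to\infty$ and then $R\to\infty$, shows that every stationary law has finite variance.

Hence $\eta\le L\Lambda q$ and $\|a_k\|\le L^2\Lambda qS_k$. Apply Theorem 4 to the stationary chain and let $T\to\infty$.

*Corollary 6.* Constants here depend on $K$. Take $\omega=1$ and let $\rho=\langle x,v\rangle-\zeta$. The noise is $-\eta/b$ times a sum of $b$ independent copies of $\rho x-\Sigma v$.

Linear forms in $z$ have comparable second and eighth moments. So $\mathbb E\rho^2\asymp S^2$, $\mathbb E\rho^4\le CS^4$ and $\mathbb E(\rho x_i)^4\le CS^4$.

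If $P$ keeps at least $d/2$ coordinates, then $\mathbb E\|Px\|^2\ge cd$ and $\operatorname{Var}\|Px\|^2\le Cd$. By Cauchy–Schwarz,
$$\mathbb E\rho^2\|Px\|^2-\|\Sigma v\|^2\ge(cd-C\sqrt d)S^2.$$
This gives (b) for large $d$, with $q=c\eta^2d/b$.

Each coordinate of the noise has fourth moment at most $C\eta^4S^4/b^2$. This gives the variance bound in (a), and (c) with $\delta^2=Cq$.

The conditions on $\nabla\mathcal R=\Sigma(w-w^*)$ hold with $L=L(K)$. Finally, since $b\le d$, either $\eta\le L^{-3}$ or the claimed bound is trivial. Apply Corollary 5. ∎

### A.7 Proof of Proposition 7

Take $w^*=0$ and $\zeta=\pm1$. Let $\xi$ be $\sqrt{U/\gamma}$ times a vector of independent signs. Then
$$m(p)=\mathbb Ef_p(U),\qquad f_p(u)=|1-u|^p+(s-1)u^p.$$
Since $a>1$, we can choose a small $u$ with $f_a(u)<1$ and with $\log u/\log(1-u)$ irrational.

Let $U=R$ with probability $\pi$ and $U=u$ otherwise, where $\pi$ is chosen so that $m(a)=1$. As $R\to\infty$, the weight $\pi$ tends continuously to zero and $\pi f_a(R)\to1-f_a(u)>0$. Consequently $m'(a)\to\infty$.

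Choose a large $R$ for which $\pi$ is rational. Then H1 and (3.2) hold with $\alpha=a$. The data law is uniform on a finite list of samples, with repetitions. ∎

### A.8 Proof of Proposition 8

Here $m(2)=1-2\gamma+(s+2)\gamma^2$, so $m(2)>1$ exactly when $\gamma>1/t$, where $t=(s+2)/2$. Let $z\sim\mathcal N(0,1)$ and $X=1-z^2/t$. Put
$$\kappa_0=\mathbb Ez^2\log z^2=2-\gamma_{\rm Euler}-\log2=0.72963\ldots$$
At $\gamma=1/t$,
$$2m'(2)=\mathbb EX^2\log X^2-\frac{2(s-1)}{t^2}(\log t-\kappa_0).\tag{A.6}$$

*The case $s=2$.* We have $\mathbb EX^2=3/4$ and
$$\mathbb E|X|=\tfrac12+\tfrac2{e\sqrt\pi}-\operatorname{erfc}(1)=0.75780\ldots$$
Jensen's inequality, under the law weighted by $X^2$, gives
$$\mathbb EX^2\log X^2\ge2\,\mathbb EX^2\,\log\frac{\mathbb EX^2}{\mathbb E|X|}>-0.0156.$$
The second term of (A.6) contributes more than $+0.0182$. So $m'(2)>0$, and $m(p)<1$ for some $p<2$. By continuity, (3.2) holds for $\gamma$ slightly above $1/2$.

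*The case $s\ge3$.* Since $X\le1$, we have $X^2\log X^2\le(2/e)(-X)_+^3$. Write $\varphi$ and $Q$ for the normal density and tail. Integration by parts gives
$$\mathbb E(z^2-t)_+^3=2\big[\sqrt t\,\varphi(\sqrt t)(t^2-4t+15)+Q(\sqrt t)(15-9t+3t^2-t^3)\big].$$
This decreases in $t$ and is below $3.57$ at $t=5/2$.

For $s\ge4$ we have $t\ge3$, and (A.6) gives $2t^2m'(2)\le0.88-2.2<0$.

For $s=3$, we also use that $X^2\log X^2\le-0.17$ on $\{0.5\le|z|\le1.3\}$, an event of probability above $0.42$. Then $2m'(2)\le0.169-0.071-0.119<0$.

By convexity in $p$, it follows that $m(p)>1$ for all $p<2$ at $\gamma=1/t$. For $1\le p<2$, convexity in $\gamma$ extends this to all $\gamma>1/t$, because $m(p)=1$ at $\gamma=0$.

For $p<1$ and any $\gamma$, the inequality $|x|^p\ge\min(|x|,1)$ is almost surely strict for $x=A_i$. Hence
$$m(p)>1-\mathbb E\min(\gamma\xi_1^2,1)+\mathbb E\min(2\gamma|\xi_1\xi_2|,1)\ge1.$$
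For the last step, use polar coordinates $(R,\vartheta)$. The variable $2|\xi_1\xi_2|$ has the law of $R^2|\cos\vartheta|$, which is at least $R^2\cos^2\vartheta=\xi_1^2$.

Thus, whenever $m(2)>1$, the equation $m=1$ has no root in $(0,2)$. Theorem 3 completes the proof. ∎

## B. Proofs of the Technical Lemmas

### B.1 Proof of Lemma 1

Let $\mathsf D$ be a diagonal matrix of independent signs. Then $M=M_k$ has the same law as $\mathsf DM\mathsf D$. By (A.1),
$$\mathbb E|(Mu)_i|^p\le\sum_l\mathbb E|M_{il}|^p\,\mathbb E|u_l|^p.$$
By symmetry, every row and column sum of $(\mathbb E|M_{il}|^p)$ equals $\lambda=\mathbb E\|Me_1\|_p^p$. This proves both inequalities.

Exactly one sample of the batch contains coordinate $1$ with probability $sb/d+O(d^{-2})$. Two or more do so with probability $O(d^{-2})$. Hence
$$\lambda=1-\frac{sb}d(1-m(p))+O(d^{-2})\le1-c/d.$$

The terms of the series $v=\sum_{n\ge0}M_0M_{-1}\cdots M_{-n+1}g_{-n}$ have $\mathbb E\|\cdot\|_p^p\le C\lambda^n$. So the series converges and is stationary, and contraction gives convergence to its law from any starting point.

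Given the features, the terms are independent and symmetric. By (A.1), $\mathbb E\|v\|_p^p\le C/(1-\lambda)\le Cd$. The series inherits the symmetries of the features, so $\mathbb E|v_1|^p\le C$. ∎

### B.2 Proof of Lemma 2

Count the pairs consisting of a sample in the batch and one of its active coordinates in $\{1,\dots,n\}$. There is exactly one such pair with probability $nsb/d+O(d^{-2})$. There are more with probability $O(d^{-2})$. If there are none, the first $n$ coordinates do not move.

If there is exactly one, its coordinate $J$ is uniform. The weight $v_J$ becomes
$$A_1v_J+\sum_{i\ge2}A_iv_{l_i}+B,$$
where the $l_i$ are distinct indices larger than $n$, independent of $v$. Stationarity and exchangeability therefore give (A.3) for the finite system, with error $O(1/d)$. Dominated convergence finishes the proof. ∎

### B.3 Proof of Lemma 3

Let $\mathcal F_n(u)$ be the mean of $F_t$ after $n$ steps from $u$. By sign symmetry, it is even in each coordinate of $u$.

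Split $u=u_I+u_{I^c}$ along a set $I$ of coordinates. Then $\mathcal F_n(u)$ is the average of $\mathcal F_n(u_{I^c}\pm u_I)$. Run these two chains and the chain started at $u_{I^c}$ with the same batches. They end at $z\pm\Pi u_I$ and $z$, where $\Pi$ is a product of $n$ matrices $M_k$. We have
$$\big|\tfrac12\cos(x+y)+\tfrac12\cos(x-y)-\cos x\big|\le1-\cos y\le2|y|^p.$$
So Lemma 1 gives
$$|\mathcal F_n(u)-\mathcal F_n(u_{I^c})|\le2t^p\lambda^n\|u_I\|_p^p.\tag{B.1}$$

For a two-sided stationary chain, $F_t(v_0)-\mathbb EF_t(v_0)=\sum_{n\ge0}\Delta_n$, where
$$\Delta_n=\mathcal F_n(v_{-n})-\mathcal F_{n+1}(v_{-n-1}).$$
These are martingale differences in chronological order. The series converges because $F_t$ is bounded and the chain forgets its starting point. Moreover, $\Delta_n$ is the conditional centering of $\mathcal F_n(v_{-n})-\mathcal F_n(v_{-n-1})$.

The vectors $v_{-n}$ and $v_{-n-1}$ differ only on the support $I$ of the batch, which has at most $sb$ elements. The batch is independent of $v_{-n-1}$. So Lemma 1 with exponent $p_2$ bounds the $p_2$-th moments of the restrictions of both vectors to $I$.

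Applying (B.1) twice gives $\mathbb E|\Delta_n|^r\le Ct^{p_2}\lambda^{nr}$. The martingale inequality and $\sum_n\lambda^{nr}\le Cd$ finish the proof. ∎

### B.4 Proof of Lemma 4

Let $0<t\le1$ and $\tau=(p_2-p_1)/r$, so that $0<\tau<p$. Put
$$X_0=1-\chi(\gamma\xi_1t),\qquad X_i=1-\cos(tA_iv_i)\quad(1\le i\le s),$$
with $\xi$ independent of the stationary vector $v$.

Apply stationarity to the first coordinate, as in Section B.2, and discard the nonnegative contribution of batches that meet it more than once. Sign symmetry and $D_d(t)\le Ct^{p_2}$ give
$$D_d(t)\ge\mathbb E\Big[1-\prod_{i=0}^s(1-X_i)\Big]-Ct^{p_2}/d.\tag{B.2}$$

Condition on $\xi$ and write $\bar F_i=F_{t|A_i|}(v)/d\in[0,2]$. For distinct $i,l\ge1$, exchangeability gives $\mathbb E[X_iX_l\mid\xi]\le2\,\mathbb E[\bar F_i\bar F_l\mid\xi]$. Split according to whether $\bar F_i$ exceeds its conditional mean by more than $t^\tau$. Lemma 3 and Markov's inequality yield
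$$\mathbb E[X_iX_l\mid\xi]\le2D_d(t|A_l|)\big(C|tA_i|^p+t^\tau\big)+C|A_i|^{p_2}d^{1-r}t^{p_1}.$$
Also $X_0\le C\xi_1^2t^2$.

Set $Z=C(1+\|\xi\|)^4$ with $C$ large, and define the monotone linear operator
$$\mathcal Tf(t)=\mathbb E\Big[(1-t^\tau Z)_+\sum_{i=1}^sf(t|A_i|)\Big].$$
Apply (A.2) to the integrand in (B.2). Since that integrand is nonnegative, we may take the positive part, and obtain
$$D_d(t)\ge\mathcal TD_d(t)-C_1d^{1-r}t^{p_1}.$$
Because $m(p_1)<1$, the function
$$H(t)=D_d(t)+\frac{C_1}{1-m(p_1)}\,d^{1-r}t^{p_1}$$
satisfies $H\ge\mathcal TH$ on $(0,1]$.

Since $\mu$ is nondegenerate, $D>0$ on some interval $(0,t_1]$ with $t_1\le1$. Let
$$f(t)=(t^\alpha+t^{\alpha+\tau/2})\,\mathbf 1\{t\le t_1\}.$$
All moments of $\xi$ are finite, so
$$\mathcal Tf(t)\ge t^\alpha+m(\alpha+\tau/2)\,t^{\alpha+\tau/2}-Ct^{\alpha+\tau}.$$
As $m(\alpha+\tau/2)>1$, there is $t_0\in(0,t_1)$, independent of $d$, with $\mathcal Tf>f$ on $(0,t_0]$.

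The ratio $H/f$ is continuous and positive on $(0,t_1]$, and it tends to infinity at $0$. So it attains a minimum $c_d>0$, and $H\ge c_df$ everywhere. At any $t\le t_0$,
$$H(t)\ge\mathcal TH(t)\ge c_d\,\mathcal Tf(t)>c_df(t).$$
Hence the minimum is attained in $[t_0,t_1]$. On this interval $D_d\to D>0$ uniformly, by the independence step of Section A.2. Thus $c_d\ge c>0$ for large $d$, and $H(t)\ge ct^\alpha$ on $(0,t_1]$. ∎
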